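\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Empirical Revenue Maximization by Rounding Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gonczarowski and Nisan that, for
arbitrary independent bounded values, a rounding of the empirically optimal
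single-item auction is approximately optimal and can be found deterministically
in polynomial time. The rounding is explicit: every bid is treated as the
highest sample in its grid interval. The proof uses only a planar concave hull
and the Dvoretzky--Kiefer--Wolfowitz inequality, and does not assume Myerson's
optimality theorem. The same tools give the learning guarantee in all tractable
single-parameter environments, and in intractable ones that have a monotone
approximation algorithm.
\end{abstract}

\section{Introduction}\label{intro}

A seller has one item and faces $n$ bidders, whose values are drawn
independently from distributions $F_1,\ldots,F_n$ on $[0,H]$. The distributions
need not be identical or regular. The seller knows only $H$ and $t$ samples from
each $F_i$, and wants an auction whose expected revenue from
$F=F_1\times\cdots\times F_n$ is close to the optimum, $\OPT(F)$.

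The obvious candidate is the auction of \citet{Myerson} for
$\hat F=\hat F_1\times\cdots\times\hat F_n$, where $\hat F_i$ is uniform over
the samples from $F_i$. \citet{GN} proved that a suitable \emph{rounding} of this
auction succeeds. They analyze a random rounding, derandomize it by a greedy
search that repeatedly computes exact revenues, and finish with a concentration
inequality for empirical product measures and a union bound over all possible
outputs.

Two shorter routes to efficient learning are now known. The first discretizes
the values, shows that this nearly preserves the optimal revenue, learns the
discretized product distribution, and optimizes for it \citep{DHP,GW,GHTZ}. The
second, due to \citet[Theorem~2]{BCD}, shows that the revenue of Myerson's
auction changes little when every marginal moves slightly in Kolmogorov
distance, so that the unrounded empirical auction is already approximately
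optimal. Longer arguments give nearly optimal sample bounds \citep{GHZ,GHTZ}.
All of these build on Myerson's characterization of optimal auctions, and none
produces a rounding of the empirical optimum.

In this paper we prove the whole theorem, rounding included, by one elementary
argument. We begin with the notions in its statement. For $\gamma>0$, the
\emph{$\gamma$-intervals} are the sets $[j\gamma,(j+1)\gamma)$ for
$j=0,\ldots,\lfloor H/\gamma\rfloor$.

\begin{definition}[Rounding; Simple Auction; \citealp{GN}]\leavevmode
\begin{itemize}
\item A \emph{$\gamma$-rounding} of an auction $A$ fixes, for each bidder, a
representative point in each $\gamma$-interval. It replaces every bid by its
representative and then allocates as $A$ does.
\item An \emph{$(H,\gamma)$-simple} auction is given by a list of distinct pairs
$(i,j)$ of a bidder and an interval index. The first pair with $v_i\ge j\gamma$,
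if there is one, makes $i$ the winner.
\end{itemize}
In both cases the winner pays her minimal winning bid.
\end{definition}

The representatives matter. Taking the left endpoints can lose a constant amount
of revenue however fine the grid is \citep[Remark~A.2]{GN}.\footnote{Numbered
references to that paper follow its arXiv version of April 2017.} Our main lemma
shows that the opposite choice always works, so there is nothing to search for.
In the \emph{upward} $\gamma$-rounding, the representative of bidder $i$ in an
interval is her highest sample there, or the left endpoint if she has none.

\begin{lemma}[See also Propositions~\ref{upper} and~\ref{lower}]\label{main}
If the cumulative distribution functions of $F_i$ and $\hat F_i$ differ by at
most $\eta$ for every $i$, then the upward $\gamma$-rounding of Myerson's auction
for $\hat F$ earns more than $\OPT(F)-\gamma-4nH\eta$ from $F$.
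\end{lemma}

The proof compares all auctions with one benchmark: the expectation, under the
\emph{true} distribution, of the largest nonnegative \emph{empirical} ironed
virtual value. No auction earns much more than this, and the rounded auction does
not earn much less. Once the other bids are fixed, each claim concerns a single
bidder facing a single price. The theorem then follows from the convergence of
one-dimensional empirical distribution functions.

\begin{theorem}[{\citealp[Theorem~1.4]{GN}}; see also
Theorem~\ref{detailed}]\label{intro-thm}
Given $t=\poly(H,n,1/\eps,\log(1/\delta))$ samples from each $F_i$, a
deterministic algorithm with running time $\poly(H,n,1/\eps,\log(1/\delta))$
outputs a single-item auction that, with probability at least $1-\delta$, earns
more than $\OPT(F)-\eps$ from $F$. The output is an
$(H,\frac{\eps}{n+2})$-simple $\frac{\eps}{n+2}$-rounding of the optimal auction
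for $\hat F$.
\end{theorem}

This proof has no random rounding, derandomization, or counting of auctions.
Unlike the two later routes, it never compares the revenues of an auction under
two product distributions, and it needs neither a discretization lemma nor the
existence or form of an optimal auction. The optimality of Myerson's auction for
$\hat F$ comes out as the special case with no sampling error and no rounding.
Moreover, Lemma~\ref{main} with $F=\hat F$ bounds the rounding loss by $\gamma$,
where the greedy search guarantees $n\gamma$. For the empirically optimal auction,
this closes the gap left open at the end of Section~4 of
\citet{GN}.\footnote{They also round auctions that are not optimal. The theorem
does not need those auxiliary results, and we do not reprove them.}

Our tools are known. Ironing is due to \citet{Myerson} and, for finite supports,
\citet{Elkind}. The view of virtual values as a certificate that bounds every
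auction is developed by \citet{CDW}. \citet{RS} control empirical revenue curves
of i.i.d.\ bidders by the Dvoretzky--Kiefer--Wolfowitz inequality. The closest
statement to Lemma~\ref{main} is the theorem of \citet{BCD}, which is its
unrounded version up to constants. The closest technique is that of
\citet[Lemma~3.6]{CHMY}, who evaluate the virtual values of a dominated regular
proxy under the true distribution, one threshold at a time. What we add is the
upward rounding, and the use of one benchmark for optimality, sampling error and
rounding error together.

Finally, the method gives the learning guarantees of
\citet[Theorems~1.5 and~6.14]{GN} for other environments. There we do not round,
and we need no bound on the number of possible output auctions (see also
\citealp{GW}).

\begin{theorem}[See also Theorem~\ref{general}]\label{intro-general}
The sample, time and revenue guarantees of Theorem~\ref{intro-thm} hold in every
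single-parameter environment in which linear objectives can be maximized in
polynomial time. Given only a monotone polynomial-time $C$-approximation
algorithm, they hold with $\OPT(F)/C$ in place of $\OPT(F)$.
\end{theorem}

\subsection{Structure}

Section~\ref{model} fixes notation and proves two one-dimensional lemmas.
Section~\ref{bounding} bounds arbitrary auctions from above, and
Section~\ref{rounding} bounds the rounded auction from below and deduces
Theorem~\ref{intro-thm}. Section~\ref{beyond} proves
Theorem~\ref{intro-general}. Appendix~\ref{sharp} shows that the same proof gives
a nearly optimal sample bound.

\section{Model, Definitions, and Background}\label{model}

\subsection{Auctions}

Following \citet{GN}, single-item auctions are deterministic, dominant-strategy
incentive compatible and ex-post individually rational on $[0,H]^n$. We write
$x_i(v)\in\{0,1\}$ for the allocation of bidder $i$ and $r_i(v)$ for her payment.
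The revenue of an auction $B$ is $\Rev^B(F)=\EE_F\sum_i r_i$, and
$\OPT(F)=\sup_B\Rev^B(F)$. An arithmetic operation on samples counts as one step.

A \emph{tail} with \emph{endpoint} $p\in[0,H]$ is a set $[p,H]$ or $(p,H]$; the
empty set is a tail with endpoint $H$. When the other bids $v_{-i}$ are fixed,
incentive compatibility says that the winning bids of bidder $i$ form a tail $U$
and all pay the same price. Individual rationality then gives $r_i\le p\one_U$.
Conversely, if the winning bids always form a tail, then charging the winner its
endpoint defines an auction.

Given nondecreasing \emph{score} functions $\phi_1,\ldots,\phi_n$, the
\emph{Myersonian auction} $(\phi_i)_i$ sells to the bidder with the highest score
$\phi_i(v_i)$, provided that it is nonnegative. Ties go to the lowest index, and
the winner pays her minimal winning bid.

\subsection{Ironed Virtual Valuations}

\begin{lemma}[Ironing]\label{iron}
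Given a finitely supported distribution $\hat G$ on $[0,H]$, one can compute in
polynomial time a nondecreasing right-continuous step function
$\phi:\mathbb R\to[-\infty,H]$, which jumps at the lowest support point and only
at support points, such that:
\begin{enumerate}
\item[(a)] $\EE_{\hat G}[(\phi-p)\one_U]\ge0$ for every tail $U$ with endpoint
$p$.
\item[(b)] If $\phi$ jumps at $p$, then $\EE_{\hat G}[(\phi-p)\one_{[p,H]}]=0$
and $\phi(p)\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_1<\cdots<s_m$ be the support and let $q_k=\hat G([s_k,H])$, with
$s_{m+1}=\infty$ and $q_{m+1}=0$. Let $R:[0,1]\to\mathbb R$ be the upper concave
hull of $(0,0)$ and the points $(q_k,s_kq_k)$ for $k\le m$. Set $\phi=-\infty$
below $s_1$, and on $[s_k,s_{k+1})$ let $\phi$ be the slope of $R$ on
$[q_{k+1},q_k]$. By concavity $\phi$ is nondecreasing, and by telescoping,
\[
\EE_{\hat G}\bigl[\phi\,\one_{[s_k,H]}\bigr]=R(q_k)\ge s_kq_k .
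\]
For (a), apply this to the lowest support point $s_k\ge p$ in $U$; if there is
none, the expectation is $0$. If $\phi$ jumps at $p=s_k$, then $R$ has a corner
or its right end at $q_k$, so equality holds. The conditional mean of $\phi$ on
$[p,H]$ is then $p$, so $\phi(p)\le p$. This proves (b), and also $\phi\le H$.
\end{proof}

We call $\phi$ the \emph{ironed virtual valuation} of $\hat G$.

\subsection{Close Distributions}

Distributions $G,\hat G$ on $[0,H]$ are \emph{$\eta$-close} if
$|G(U)-\hat G(U)|\le\eta$ for every tail $U$. Equivalently, their cumulative
distribution functions differ by at most $\eta$. The following is the only
outside result used for Theorem~\ref{intro-thm}.

\begin{theorem}[\citealp{DKW,Massart}]\label{dkw}
Any distribution on $[0,H]$ is $\eta$-close to the empirical distribution of $t$
independent samples from it, with probability at least $1-2e^{-2t\eta^2}$.
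\end{theorem}

\begin{lemma}\label{transfer}
Let $h:[0,H]\to[a,b]$ be nondecreasing, let $p\in[a,b]$, and let $U$ be a tail.
The expectations of $(h-p)\one_U$ under two $\eta$-close distributions differ by
at most $2(b-a)\eta$.
\end{lemma}

\begin{proof}
We have $(h-p)\one_U=\int_a^b\one_{U\cap\{h>y\}}\,dy-(p-a)\one_U$, and all of
these sets are tails.
\end{proof}

\section{Bounding Arbitrary Auctions}\label{bounding}

In this section and the next, each $\hat F_i$ is finitely supported and
$\eta$-close to $F_i$, and $\phi_i$ is its ironed virtual valuation. Let
\[
\phi_i^+=\max\{\phi_i,0\},\qquad M(v)=\max_i\phi_i^+(v_i).
\]
Our benchmark is $\EE_FM$. The function $\phi_i^+$ takes values in $[0,H]$, is at
least $\phi_i$, and equals $\phi_i$ on $[p,H]$ if $\phi_i(p)\ge0$. So
Lemmas~\ref{iron} and~\ref{transfer} give
\begin{align}
\EE_{F_i}\bigl[(\phi_i^+-p)\one_U\bigr]&\ge-2H\eta
&&\text{for every tail $U$ with endpoint $p$,}\label{any}\\
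\EE_{F_i}\bigl[(\phi_i^+-p)\one_{[p,H]}\bigr]&\le2H\eta
&&\text{if $\phi_i$ jumps at $p$ and $\phi_i(p)\ge0$.}\label{jump}
\end{align}

\begin{proposition}\label{upper}
$\OPT(F)\le\EE_FM+2nH\eta$.
\end{proposition}

\begin{proof}
Take any auction, and fix $i$ and $v_{-i}$. Then $x_i=\one_U$ and
$r_i\le p\one_U$ for a tail $U$ with endpoint $p$, so \eqref{any} gives
$\EE_{F_i}r_i\le\EE_{F_i}[\phi_i^+x_i]+2H\eta$. Average over $v_{-i}$, which is
independent of $v_i$, sum over $i$, and use $\sum_i\phi_i^+(v_i)x_i\le M$.
\end{proof}

\section{Rounding Up the Empirical Myersonian Auction}\label{rounding}

Let $A$ be the Myersonian auction $(\phi_i)_i$ and let $A'$ be its upward
$\gamma$-rounding. Since $\phi_i$ jumps only at support points, its maximum on
each $\gamma$-interval is attained at the representative. Thus $A'$ is the
Myersonian auction $(\psi_i)_i$, where
\[
\psi_i(v_i)=\max\{\phi_i(w): w\text{ is in the $\gamma$-interval of }v_i\}
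\ \ge\ \phi_i(v_i).
\]

\begin{proposition}\label{lower}
$\Rev^{A'}(F)>\EE_FM-2nH\eta-\gamma$, and $\Rev^A(F)\ge\EE_FM-2nH\eta$.
\end{proposition}

\begin{proof}
Consider $A'$. Fix $i$ and bids $v_{-i}$ against which $i$ can win. Let $p$ be
the least point such that the score $\phi_i(p)$ would win against the scores
$\psi_k(v_k)$, $k\ne i$. This point exists because every value of $\psi_i$ is a
value of $\phi_i$, and it is a jump of $\phi_i$. Bidder $i$ wins exactly when the
$\gamma$-interval of $v_i$ meets $[p,H]$, so her price is
$\gamma\lfloor p/\gamma\rfloor>p-\gamma$.

Since $\phi_i(p)$ is a winning score, Lemma~\ref{iron}(b) gives
\[
0\le\phi_i(p)\le p\qquad\text{and}\qquad
\phi_k(v_k)\le\psi_k(v_k)\le\phi_i(p)\quad\text{for all }k\ne i .
\]
Hence if $v_i\ge p$, then $i$ wins and $M=\phi_i^+(v_i)$; and if $v_i<p$, then
$M\le p$. In both cases,
\[
(M-p)\,x_i\le\bigl(\phi_i^+(v_i)-p\bigr)\one_{[p,H]}(v_i).
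\]
By \eqref{jump}, $\EE_{F_i}[(M-p)x_i]\le2H\eta$.

Let $P(v)$ be the point $p$ of the winner at $v$. If nobody wins, then $M(v)=0$,
and we set $P(v)=0$. Averaging over $v_{-i}$ and summing over $i$ gives
$\EE_F[M-P]\le2nH\eta$. The revenue of $A'$ always exceeds $P-\gamma$, which
proves the first claim. For $A$, the same argument applies with $\psi_i=\phi_i$,
and the price is exactly $p$.
\end{proof}

Propositions~\ref{upper} and~\ref{lower} together prove Lemma~\ref{main}.

\begin{theorem}[Detailed version of Theorem~\ref{intro-thm}]\label{detailed}
Let $0<\gamma\le\eps/2$, for example $\gamma=\frac{\eps}{n+2}$. Let $\hat F_i$ be
the empirical distribution of $t=\lceil32n^2H^2\eps^{-2}\ln(2n/\delta)\rceil$
samples from $F_i$. Then $A$ is optimal for $\hat F$, and its upward
$\gamma$-rounding $A'$ is $(H,\gamma)$-simple and can be computed
deterministically in time $\poly(n,t,H/\gamma)$. With probability at least
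$1-\delta$, we have $\Rev^{A'}(F)>\OPT(F)-\eps$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/(8nH)$. By Theorem~\ref{dkw}, with probability at least $1-\delta$
every $\hat F_i$ is $\eta$-close to $F_i$. By Lemma~\ref{main}, the loss is then
less than $\gamma+4nH\eta\le\eps$. The two propositions with $F=\hat F$ and
$\eta=0$ show that $A$ is optimal for $\hat F$.

To describe $A'$, list the pairs $(i,j)$ with $\psi_i(j\gamma)\ge0$ in decreasing
order of this score, breaking ties toward lower $i$, as in
\citet[Lemma~5.2]{GN}. The highest score among the pairs $(i,j)$ of bidder $i$
with $v_i\ge j\gamma$ is $\psi_i(v_i)$, so the first listed pair with
$v_i\ge j\gamma$ names the winner of $A'$. Thus $A'$ is $(H,\gamma)$-simple.
Producing the list takes $n$ planar hull computations and a sort of at most
$n(H/\gamma+1)$ pairs.
\end{proof}

\section{Beyond Single-Item Auctions}\label{beyond}

In a \emph{single-parameter environment} $X\subseteq[0,1]^n$, an auction chooses
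an outcome $x(v)\in X$, which is worth $v_ix_i(v)$ to bidder $i$. We use the
standard payment identity \citep{Myerson}: an auction is incentive compatible and
individually rational if and only if, for all $i$ and $v_{-i}$, the allocation
$x_i$ is nondecreasing in $v_i$ and
$r_i(v_i)=v_ix_i(v_i)-\int_0^{v_i}x_i(w)\,dw-c$ for some $c=c(v_{-i})\ge0$.
Taking $c=0$ can only raise the revenue, so we do so, and then the revenue always
lies in $[0,nH]$. If $U_y$ is the tail $\{v_i:x_i(v_i)>y\}$ and $p_y$ is its
endpoint, the identity says that bidder $i$ faces a mixture of prices:
\begin{equation}\label{mixture}
x_i=\int_0^1\one_{U_y}\,dy,\qquad r_i=\int_0^1p_y\one_{U_y}\,dy .
\end{equation}

\begin{definition}[Monotone Approximation Algorithm]
For $C\ge1$, a \emph{monotone $C$-approximation algorithm} for $X$ is a
deterministic polynomial-time map $\ALG:\mathbb R^n\to X$ such that $\ALG_i(z)$ is
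nondecreasing in $z_i$ and
$\langle z,\ALG(z)\rangle\ge\frac1C\sup_{x\in X}\langle z,x\rangle$.
\end{definition}

An exact maximizer is automatically monotone: if $x$ and $x'$ are optimal for $z$
and $z'$, then $\langle z'-z,x'-x\rangle\ge0$. So $C=1$ covers all tractable
environments, including matroid, position and public project environments.
Knapsack environments are covered with $C=2$ \citep{MN}.

Negative scores can no longer be replaced by $0$, since $X$ may force us to serve
a bidder. We keep them bounded by adding a small atom at $0$ to each
distribution.

\begin{theorem}[Detailed version of Theorem~\ref{intro-general}]\label{general}
Let $\ALG$ be a monotone $C$-approximation algorithm for $X$, let
$\alpha=1/\lceil8n^2H/\eps\rceil$, and let $\hat F_i$ be the empirical
distribution of $t=\lceil\frac12\alpha^{-4}\ln(2n/\delta)\rceil$ samples from
$F_i$. Let $\hat G_i$ draw $0$ with probability $\alpha$ and otherwise draw from
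$\hat F_i$, and let $\phi_i$ be its ironed virtual valuation. With probability at
least $1-\delta$, the auction $A$ with allocation
$\ALG(\phi_1(v_1),\ldots,\phi_n(v_n))$ and payments \eqref{mixture} satisfies
$\Rev^A(F)>\OPT(F)/C-\eps$. It can be computed and run deterministically in
polynomial time.
\end{theorem}

\begin{proof}
Obtain $G_i$ from $F_i$ by adding the same atom, and let
$G=G_1\times\cdots\times G_n$. By Theorem~\ref{dkw}, with probability at least
$1-\delta$ every $\hat G_i$ is $\alpha^2$-close to $G_i$; assume this. Since
$\phi_i$ jumps at $0$, Lemma~\ref{iron}(b) gives
$H=\EE_{\hat G_i}[H-\phi_i]\ge\alpha(H-\phi_i(0))$. So $\phi_i$ maps $[0,H]$ into
$[H-H/\alpha,H]$, and Lemmas~\ref{iron} and~\ref{transfer} give
\[
\EE_{G_i}\bigl[(\phi_i-p)\one_U\bigr]\ge-2H\alpha,\qquad
\EE_{G_i}\bigl[(\phi_i-p)\one_{[p,H]}\bigr]\le2H\alpha,
\]
the first for every tail $U$ with endpoint $p$ and the second for every jump $p$
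of $\phi_i$.

Let $W(v)=\sup_{x\in X}\sum_i\phi_i(v_i)x_i$. By \eqref{mixture}, every auction
satisfies $\phi_ix_i-r_i=\int_0^1(\phi_i-p_y)\one_{U_y}\,dy$. The first inequality
applies to every $U_y$. In $A$, the allocation depends on $v_i$ only through
$\phi_i(v_i)$, so every nonempty $U_y$ is $[p,H]$ for a jump $p$, and the second
applies too. Averaging over $v_{-i}$ and summing over $i$,
\[
\OPT(G)\le\EE_GW+2nH\alpha,\qquad \Rev^A(G)\ge\tfrac1C\,\EE_GW-2nH\alpha .
\]
Profiles from $F$ and $G$ can be coupled to differ with probability at most
$n\alpha$, so the revenues of any auction from $F$ and from $G$ differ by at most
$n^2H\alpha$. Therefore
\[
\Rev^A(F)\ge\OPT(F)/C-4nH\alpha-2n^2H\alpha>\OPT(F)/C-\eps .
\]
Each $\phi_i$ has at most $t+1$ steps on $[0,H]$, so each payment takes at most
$t+1$ calls to $\ALG$.
\end{proof}

\begin{remark}
Integrating \eqref{any} over the mixture \eqref{mixture} extends
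Proposition~\ref{upper} to randomized single-item auctions. So
Theorem~\ref{detailed} also holds when $\OPT$ ranges over those.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Brustle et~al.(2020)]{BCD}
J.~Brustle, Y.~Cai, and C.~Daskalakis.
Multi-item mechanisms without item-independence: Learnability via robustness.
In \emph{EC}, 2020. arXiv:1911.02146.

\bibitem[Cai et~al.(2016)]{CDW}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg.
A duality-based unified approach to Bayesian mechanism design.
In \emph{STOC}, 2016. arXiv:1812.01577.

\bibitem[Chen et~al.(2022)]{CHMY}
Z.~Chen, Z.~Huang, D.~Majdi, and Z.~Yan.
Strong revenue (non-)monotonicity of single-parameter auctions.
arXiv:2205.08062, 2022.

\bibitem[Devanur et~al.(2016)]{DHP}
N.~R. Devanur, Z.~Huang, and C.-A. Psomas.
The sample complexity of auctions with side information.
In \emph{STOC}, 2016. Updated version: arXiv:1511.02296.

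\bibitem[Dvoretzky et~al.(1956)]{DKW}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
Asymptotic minimax character of the sample distribution function and of the
classical multinomial estimator.
\emph{Annals of Mathematical Statistics}, 27(3):642--669, 1956.

\bibitem[Elkind(2007)]{Elkind}
E.~Elkind.
Designing and learning optimal finite support auctions.
In \emph{SODA}, pages 736--745, 2007.

\bibitem[Gonczarowski and Nisan(2017)]{GN}
Y.~A. Gonczarowski and N.~Nisan.
Efficient empirical revenue maximization in single-parameter auction
environments.
In \emph{STOC}, 2017. arXiv:1610.09976.

\bibitem[Gonczarowski and Weinberg(2018)]{GW}
Y.~A. Gonczarowski and S.~M. Weinberg.
The sample complexity of up-to-$\eps$ multi-dimensional revenue maximization.
In \emph{FOCS}, 2018. arXiv:1808.02458.

\bibitem[Guo et~al.(2019)]{GHZ}
C.~Guo, Z.~Huang, and X.~Zhang.
Settling the sample complexity of single-parameter revenue maximization.
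In \emph{STOC}, 2019. arXiv:1904.04962.

\bibitem[Guo et~al.(2021)]{GHTZ}
C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang.
Generalizing complex hypotheses on product distributions: Auctions, prophet
inequalities, and Pandora's problem.
In \emph{COLT}, 2021. arXiv:1911.11936.

\bibitem[Li et~al.(2001)]{LLS}
Y.~Li, P.~M. Long, and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem[Massart(1990)]{Massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Mu'alem and Nisan(2008)]{MN}
A.~Mu'alem and N.~Nisan.
Truthful approximation mechanisms for restricted combinatorial auctions.
\emph{Games and Economic Behavior}, 64(2):612--631, 2008.

\bibitem[Myerson(1981)]{Myerson}
R.~Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

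\bibitem[Roughgarden and Schrijvers(2016)]{RS}
T.~Roughgarden and O.~Schrijvers.
Ironing in the dark.
In \emph{EC}, pages 1--18, 2016.

\end{thebibliography}

\appendix

\section{Nearly Optimal Sample Complexity from the Same Proof}\label{sharp}

For $H=1$, \citet{GHZ} show that $\Omega(n\eps^{-2})$ samples are necessary and
that $O(n\eps^{-2}\log\frac n\eps\log\frac{n}{\eps\delta})$ suffice. Our argument
reaches this range once Theorem~\ref{dkw} is replaced by a bound on relative
error.

\begin{proposition}
For $\eps\le H$, Theorem~\ref{detailed} holds with
$t=O(nH^2\eps^{-2}\log(2n/\delta))$.
\end{proposition}

\begin{proof}
Tails have VC dimension $1$, so the main theorem of \citet{LLS} gives the
following. For $\beta,\nu,\delta'\in(0,\frac12]$, with
$O(\beta^{-2}\nu^{-1}\log\frac1{\nu\delta'})$ samples and with probability at
least $1-\delta'$, every tail $U$ satisfies
$|\hat F_i(U)-F_i(U)|\le\beta(\hat F_i(U)+F_i(U)+\nu)$. Take $\eta=\eps/(16H)$,
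$\beta=\eta/3$, $\nu=1/(2n)$ and $\delta'=\delta/(2n)$. Rearranging, with
probability at least $1-\delta$,
\[
|\hat F_i(U)-F_i(U)|\le\eta\bigl(F_i(U)+\tfrac1n\bigr)
\qquad\text{for all $i$ and all tails $U$.}
\]
The proof of Lemma~\ref{transfer} involves only tails contained in $U$, so the
error $2H\eta$ in \eqref{any} and \eqref{jump} becomes $2H\eta(F_i(U)+\frac1n)$,
where $U=[p,H]$ in \eqref{jump}. Propositions~\ref{upper} and~\ref{lower} use
these bounds only for tails on which bidder $i$ wins, and the winning
probabilities sum to at most $1$. So the term $2nH\eta$ in each becomes $4H\eta$,
and the total loss is less than $\gamma+8H\eta\le\eps$.
\end{proof}

\end{document}
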